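# Proper Agnostic Learning of Intersections of Halfspaces under Gaussian Marginals Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersections of $K$ halfspaces in $\mathbb R^d$ can be agnostically learned under the Gaussian distribution in time $d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}$, if the hypothesis may be a polynomial threshold function. The recent *proper* learner of Tikhonov and Vasilyan spends an additional $2^{\widetilde O(K^2/\varepsilon^{2.5})}$ time. We show that an exponential cost is inherent.

Our main theorem is that proper agnostic learning of this class under Gaussian marginals is NP-hard, under randomized reductions, **for an absolute constant $\varepsilon$**. This holds even if the learner may output any convex set. Under the randomized Exponential Time Hypothesis (ETH), proper learning therefore takes time $2^{K^{\Omega(1)}}$ where improper learning takes time $K^{O(\log K)}$. The proof builds a constant-gap PCP on a Cartesian product of small graphs and realizes it in Gaussian space.

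We also give a proper learner whose additional time is $2^{K\cdot\mathrm{poly}(\log K/\varepsilon)}$. Under randomized ETH, its exponent is optimal up to polylogarithmic factors for $\varepsilon=1/\mathrm{polylog}\,K$.

## 1 Introduction

This paper concerns the cost of fitting a near-optimal polytope to arbitrarily labeled Gaussian data. Let $\mathcal C_K^\cap$ be the class of intersections of at most $K$ halfspaces.

**Definition 1.1 (Proper agnostic learning).** The learner receives independent examples from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ whose marginal is $\mathcal N(0,I_d)$. With probability at least $2/3$, it must output $C\in\mathcal C_K^\cap$ satisfying
$$\mathrm{err}_{\mathcal D}(C)\le \mathrm{OPT}_K^\cap+\varepsilon,\qquad \mathrm{OPT}_K^\cap:=\inf_{C'\in\mathcal C_K^\cap}\mathrm{err}_{\mathcal D}(C').$$
A *convex learner* must meet the same bound but may output a membership procedure for any convex set. Its run-time includes the time to evaluate that procedure.

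Polynomial regression [KKMS08, KOS08, PSW26] achieves this error in quasi-polynomial time, with a hypothesis that need not be convex. Building on [DKKTZ21], Tikhonov and Vasilyan [TV26, Theorem 5.4] gave a proper learner with the same dependence on $d$ but exponential dependence on $K$. We show that this gap cannot be closed unless NP has randomized quasi-polynomial-time algorithms.

| Setting | This work | Prior best |
|---|---|---|
| Lower bound, constant $\varepsilon$ | NP-hard; $2^{K^{\Omega(1)}}$ | quasi-polynomial |
| Lower bound, $\varepsilon=1/\mathrm{polylog}\,K$ | $2^{K/\mathrm{polylog}\,K}$ | quasi-polynomial |
| Upper bound, beyond regression time | $2^{K\cdot\mathrm{poly}(\log K/\varepsilon)}$ | $2^{\widetilde O(K^2/\varepsilon^{2.5})}$ [TV26] |

*Table 1: Proper agnostic learning of $\mathcal C_K^\cap$. The lower bounds have $d\le K$, and our time lower bounds assume randomized ETH.*

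**Comparison to earlier hardness results.** The statistical query and cryptographic lower bounds for Gaussian marginals [DKPZ21, HSSV22, DKR23] also apply to improper learners. They therefore cannot exceed quasi-polynomial time in these regimes. Hardness results for proper learning of polytopes [BR92, KS11, GKKN18] encode the hard instance in the marginal distribution. Here only the labels can carry it.

### 1.1 Our Contributions

**Theorem 1.2 (NP-hardness at constant accuracy).** *There are an absolute constant $\varepsilon_0>0$ and a randomized polynomial-time reduction with the following property. Given a graph, it outputs an integer $K$, a number $e^*$, and a polynomial-time sampler for a distribution $\mathcal D$ on $\mathbb R^K\times\{\pm1\}$ with standard Gaussian marginal. With probability at least $0.99$:*

- *if the graph is 3-colorable, then $\mathrm{OPT}_K^\cap\le e^*$;*
- *otherwise, every convex set has error at least $e^*+3\varepsilon_0$.*

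Running a convex learner with accuracy $\varepsilon_0$ and estimating its error distinguishes the two cases. Such a learner cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it needs time $2^{K^{\Omega(1)}}$ under randomized ETH.

We do not determine the best power of $K$ at constant accuracy. The next two theorems determine it at inverse-polylogarithmic accuracy.

**Theorem 1.3 (A faster proper learner).** *For $K\ge2$, the class $\mathcal C_K^\cap$ has a proper agnostic learner under Gaussian marginals with run-time*
$$d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}+2^{K\cdot\mathrm{poly}(\log K/\varepsilon)}.$$

Compared with [TV26], the second exponent has a smaller power of $K$ and a larger power of $1/\varepsilon$.

**Theorem 1.4 (A matching lower bound).** *Assume randomized ETH. For some constant $c$, no convex learner runs in time $2^{K/\log^cK}$ for $\varepsilon=\log^{-c}K$ and $d\le K$.*

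### 1.2 Reduction overview

It is natural to assign a halfspace to each vertex of a graph, and to penalize the omission of two adjacent halfspaces. In Gaussian space, however, facets at distance about $\sqrt{\log K}$ from the origin overlap substantially only if their normals are close. Standard PCPs have expanders as constraint graphs, and an expander cannot be embedded with short edges and well-spread vertices.

A graph with $s$ vertices can be embedded after each edge is replaced by a path of length about $\sqrt{\log s}$. This proves Theorem 1.4, but it destroys the constant gap. We recover the gap in three steps.

1. **A PCP on a product (Section 3).** We prove constant-gap hardness on a Cartesian product of $m=\Theta(\sqrt{\log n})$ graphs, each with $2^{O(m)}$ vertices.
2. **Embedding the factors (Section 4).** Each factor needs paths of length about $\sqrt m$. Changing an assignment gradually along these paths costs $\Omega(1/m)$ per factor. We test all $m$ factors at once, so the total cost is constant.
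3. **Building the polytope (Section 5).** We construct $2^{O(m^2)}=\mathrm{poly}(n)$ halfspaces whose pairwise overlaps are distributed like this test. Log-concavity shows that other convex sets have no significant advantage over intersections of these halfspaces.

### 1.3 Related Work

**Proper learning.** Proper learners that nearly match polynomial regression are known for Gaussian halfspaces [DKKTZ21, TV26] and monotone functions [LV25]. Feldman [Fel09] proved hardness of proper DNF learning under the uniform distribution, at inverse-polynomial accuracy.

**Convex geometry.** For finite point sets, [ALP22] encodes independent sets by placing negative points between positive ones. Section 6.2 randomizes that idea. Intersecting many rarely violated constraints follows Nazarov [Naz03], and regions violating a single facet appear in [CDNSW24]. The two-level structure of Section 5 is modeled on the Derrida–Ruelle cascades [Rue87].

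**PCPs.** Our arithmetization uses the vanishing certificates of [BS08]; see [ABSSW25] for a similar treatment of 3-coloring. The three-direction step in our low-degree test follows [RS97, BS06, CMS20]. Summing assignments across a Cartesian power goes back to [Sab57], and Section 4 compares Dirichlet forms as in [DS93].

## 2 Notation

We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density in any dimension. The empty set and the whole space count as halfspaces. A set $C$ is identified with the classifier that is $+1$ on $C$, so
$$\mathrm{err}_{\mathcal D}(C)=\Pr[y=1]-\mathbb E[y\mathbf 1_C(x)].\tag{2.1}$$
A function $Y$ with $|Y|\le B$ defines labels by $\mathbb E[y\mid x]=Y(x)/B$. We treat real arithmetic as exact; polynomially many bits suffice for our samplers. The size $n$ of the input graph is assumed large.

We use explicit expanders of degree at most a constant $\Delta_0$, which exist on any number of vertices. A function on an expander differs from its plurality value on $O(b)$ vertices, where $b$ counts the edges with unequal endpoint values. Put $\Delta=4\Delta_0+1$.

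## 3 A PCP on a Product of Small Graphs

A *cell* of $G_1\times\dots\times G_m$ is a tuple whose $j$th entry is a vertex or an edge of $G_j$. Its *dimension* is the number of edge entries. Its *faces* are obtained by replacing any number of edges by endpoints. A *cell system* has a variable for each cell of dimension at most one. Each 2-cell carries a constraint on the variables of its faces.

Distributions $\bar\nu_j$ on $V(G_j)$ are *admissible* if $\bar\nu_j\le2\Delta/|V(G_j)|$ pointwise. A *random $i$-cell* has uniform edges in $i$ uniformly chosen coordinates, and independent vertices from $\bar\nu_j$ elsewhere.

**Theorem 3.1 (PCP on a product).** *There are a constant $\beta_0>0$ and a polynomial-time map from $n$-vertex graphs to cell systems over a fixed alphabet. The system has $m=\Theta(\sqrt{\log n})$ factors. Each is a simple graph with $2^{O(m)}$ vertices and degrees in $[1,\Delta]$.*

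*If the input is 3-colorable, the system is satisfiable. Otherwise, for all admissible distributions, every assignment violates a random 2-cell with probability more than $\beta_0$.*

### 3.1 A System with a Large Alphabet

Set $r=\lceil\sqrt{\log_2n}\rceil$, $k=4r$ and $D=3\cdot2^r$. Let $\mathbb F$ be a field of prime order $q\in[(16\Delta)^{16k},2(16\Delta)^{16k}]$. A vector-valued polynomial has *low degree* if its degree in each variable is at most $D$.

After adding isolated vertices, identify the input vertices with $\Theta^r$, where $\Theta\subset\mathbb F$ has size $2^r$. Let $E(\xi,\xi')$ interpolate the adjacency matrix with individual degrees below $2^r$. Write $z=(\xi,\xi')$ and $V(t)=\prod_{c\in\Theta}(t-c)$. Consider these identities in unknown low-degree polynomials $A,B,Q_i,Q_i',Q_i'',A',B'$ on $\mathbb F^{2r}$:
$$\begin{gathered}A^3-A=\sum_iV(z_i)Q_i,\qquad E\cdot(A^2+AB+B^2-1)=\sum_iV(z_i)Q_i',\\ A-B=\sum_i(\xi_i-\xi_i')Q_i'',\qquad A\prod_i(\xi_i')^D=A',\qquad B\prod_i\xi_i^D=B'.\end{gathered}\tag{3.1}$$

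They have a solution exactly when the graph is 3-colorable. The last two force $A=A(\xi)$ and $B=B(\xi')$, and the third makes these the same polynomial. The first two then say that it is a proper coloring by $\{0,\pm1\}$. Conversely, interpolate a coloring and obtain the quotients by division.

A *$J$-flat* is obtained by fixing all coordinates outside $J$. For $S\subseteq\mathbb F^\ell$, a *$J$-component* is a connected component of $S$ under moves that change one coordinate in $J$.

**Lemma 3.2 (From planes to the whole space).** *There is an absolute constant $C$ with the following property. Let $\ell\ge2$ and $1\le D\le q^{1/8}$. Let $S\subseteq\mathbb F^\ell$ have density at least $C4^\ell q^{-1/16}$. Suppose that $F:S\to\mathbb F^N$ agrees with a low-degree polynomial on each $J$-component, whenever $|J|=2$.*

*Then $F$ agrees with one low-degree polynomial on a subset $S'\subseteq S$ such that no nonzero polynomial of individual degrees below $q^{15/16}$ vanishes on all of $S'$.*

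The proof is in Appendix A.

Let $H$ be an expander on $\mathbb F$. Call the 1-cells of $H^k$ *outer edges*, and orient them arbitrarily. A *label* for $x\in\mathbb F^k$ lists, for every $I\subseteq[k]$ of size $2r$ and every pair $J\subseteq I$, a low-degree polynomial on the $J$-flat through $x$. It has one component for each unknown of (3.1). Labels have $2^{O(k)}$ bits.

The label is *valid* if, for every $I$, the listed polynomials take a common value $F_I(x)$ at $x$, and this value satisfies (3.1) at $z=x_I$. Its *$a$-view* consists of the polynomials with $a\in J$. An outer edge in direction $a$ is *satisfied* if its two labels are valid and have the same $a$-view.

**Lemma 3.3.** *If the graph is 3-colorable, all outer edges can be satisfied. Otherwise, for all admissible distributions, every labeling violates a random outer edge with probability more than an absolute constant $\beta_1>0$.*

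*Proof.* Given a solution $P$ of (3.1), use the restrictions of $x\mapsto P(x_I)$.

Conversely, suppose the violation probability is at most $\beta_1$. Call direction $a$ good at $x$ if the label of $x$ is valid and has the plurality $a$-view on its $a$-line. Take $x\sim\prod\bar\nu_j$ and a uniform direction. By expansion and admissibility, the direction is bad with probability $O(\beta_1)\le1/4$. So with probability at least $1/2$, at least $k/2=2r$ directions are good.

There are at most $2^k$ sets $I$, and $\prod\bar\nu_j$ is at most $(2\Delta)^k$ times the uniform measure. Hence some $I$-flat contains a set $S$ of density at least $(4\Delta)^{-k}/2$ on which all directions of $I$ are good.

On each $J$-component of $S$, the polynomial listed for $(I,J)$ is the same at every point. Thus Lemma 3.2 applies to $F_I$ with $\ell=k/2$. The resulting polynomial satisfies (3.1) on $S'$. These identities have individual degrees at most $3D$, so they hold identically, and the graph is 3-colorable. ∎

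### 3.2 Reducing the Alphabet

**Fact 3.4 (Assignment testers [Din07]).** *A Boolean circuit can be converted in polynomial time into two-variable constraints over a fixed alphabet, on its input variables and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\zeta$ from all accepted inputs, every extension violates an $\Omega(\zeta)$ fraction of the constraints.*

**Lemma 3.5 (A test that reads only differences).** *There are a constant $\beta_2>0$, a fixed cyclic group $\mathbb A$, and a graph $G$ with $2^{O(k)}$ vertices and degrees in $[1,\Delta]$. There are also an encoding $\lambda\mapsto f_\lambda\in\mathbb A^{V(G)}$ of labels and a decoder $\mathrm{Dec}$ from $\mathbb A^{V(G)}$ to labels. For each outer edge $e$, one can construct in polynomial time a test for each edge $uv$ of $G$ such that:*

1. *The test applies to $f,f':V(G)\to\mathbb A$ and $g:V(G)\to\mathbb A^2$. It depends only on their differences across $uv$.*
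2. *If $(\lambda,\lambda')$ satisfies $e$, then $(f_\lambda,f_{\lambda'},g)$ passes all tests for some $g$.*
3. *If $(f,f',g)$ fails at most a $\beta_2$ fraction of the tests, then $(\mathrm{Dec}f,\mathrm{Dec}f')$ satisfies $e$.*

*Proof.* Let the description $d_e$ of $e=xx'$ contain $x$, $x'$ and all values $E(x_I)$, $E(x'_I)$. Let $\mathrm{Enc}$ be an explicit binary linear code of constant rate and relative distance, padding messages to a common length. A single circuit of size $2^{O(k)}$ checks that three blocks encode a description and two labels satisfying it. Apply Fact 3.4 to this circuit.

We define a verifier that reads one entry from each of four tables. Tables $T_1,T_2$ should be the encoded labels, and $T_3$ assigns all variables of the tester. For each constraint and each codeword position $i$, table $T_4$ claims values for five variables: the two in the constraint, and the $i$th variable of each block.

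The verifier's random string $\omega$ selects a constraint, a position $i$, and one of the five variables. It checks that:

- the claims satisfy the constraint;
- the three claimed input bits equal $\mathrm{Enc}(d_e)_i$, $T_1(i)$ and $T_2(i)$;
- the selected claim agrees with $T_3$.

The positions read do not depend on $e$. Suppose the verifier rejects with probability $\zeta$. Then $T_3$ violates at most a $5\zeta$ fraction of the constraints, and its blocks are $5\zeta$-close to $\mathrm{Enc}(d_e),T_1,T_2$. For small $\zeta$, Fact 3.4 and the distance of the code show that the codewords nearest to $T_1,T_2$ encode labels satisfying $e$.

Represent table entries in $\mathbb A$, reading unused elements as a default symbol. The vertices of $G$ are the pairs $(\omega,0)$ and $(\omega,1)$. The intended value of $(f,f',g)$ is zero at $(\omega,0)$, and the four entries read by $\omega$ at $(\omega,1)$. Add the following edges, merging duplicates.

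- Join $(\omega,0)$ to $(\omega,1)$, and apply the verifier's predicate to the difference.
- Place an expander on the vertices $(\omega,0)$, and require zero differences.
- For each table position, place an expander on the vertices $(\omega,1)$ that read it. Require zero difference in that table's component.

Properties 1 and 2 follow. For property 3, define each table entry as the plurality value on the vertices reading it, minus the plurality value on the vertices $(\omega,0)$. By expansion, the verifier rejects these tables with probability $O(\beta_2)$. The tables $T_1$ and $T_2$ are obtained from $f$ and $f'$ by the same rule, which does not depend on $e$. Let $\mathrm{Dec}$ be this rule followed by nearest-codeword decoding. ∎

*Proof of Theorem 3.1.* Use $H^k\times G^k$, so $m=2k$ and there are $2^{O(m^2)}=\mathrm{poly}(n)$ cells. The variables are $f(x,z)\in\mathbb A$ for vertices $(x,z)$, and $g(e,z)\in\mathbb A^2$ for outer edges $e$. Suppose $e=xx'$ and $zz'$ is an edge of $G^k$ in direction $j$. On the 2-cell $e\times zz'$, apply the test for $(e,z_jz_j')$ to the differences of $f(x,\cdot)$, $f(x',\cdot)$ and $g(e,\cdot)$. All other variables and constraints are trivial.

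Given satisfying labels $\lambda_x$ and the corresponding functions $g_e$, set
$$f(x,z)=\sum_jf_{\lambda_x}(z_j),\qquad g(e,z)=\sum_jg_e(z_j).$$
The unchanged coordinates cancel in each difference, so all tests pass.

Now suppose an assignment has violation probability at most $\beta_0=\beta_1\beta_2/2$. A random 2-cell has the above type with probability at least $1/2$. So we can fix $j$, and the other coordinates of $z$, such that a random outer edge and a uniform edge of $G$ fail with probability at most $2\beta_0$. Decode each $f(x,\cdot)$ along coordinate $j$. By Markov's inequality, the decoded labels violate a random outer edge with probability at most $\beta_1$. Lemma 3.3 completes the proof. ∎

## 4 Reducing to an Independent Set Problem in Gaussian Space

### 4.1 Embedding One Factor

Let $G$ be a simple graph with $s$ vertices and degrees in $[1,\Delta]$. Replace each edge $ab$ by a path of $L$ steps. Call the vertices of the resulting graph *nodes*. Place the $i$th node of this path at
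$$w_v=t\left(\cos\frac{i\pi}{2L}\,e_a+\sin\frac{i\pi}{2L}\,e_b\right)\in\mathbb R^s .$$
Adjacent nodes are at distance $R=2t\sin(\pi/4L)$. Appendix B verifies that distinct nodes satisfy
$$|w_u-w_v|\ge R,\qquad |w_u-w_v|\ge \tfrac R3\min\{\mathrm{dist}(u,v),L\}.\tag{4.1}$$

For a factor from Theorem 3.1, take $L=2\lceil\sqrt m\rceil$ and let $R$ be a large constant. Then $t^2=\Theta(m)$. Let $\pi$ map the midpoint of each path to its edge, and every other node to the nearer endpoint. For an edge $e$, let $S_e$ consist of its midpoint. For a vertex $c$, let $S_c$ consist of $\pi^{-1}(c)$ and the midpoints of the edges at $c$.

A node $i$ steps from the nearest midpoint receives weight $\rho_v=\min\{1,2^i/L\}$. For $h\in\mathbb R^s$, define
$$a_v(h)=\rho_v\varphi(h-w_v),\qquad a=\Big(\sum_va_v^2\Big)^{1/2},\qquad\kappa=\int a,$$
$$\tau=\frac a\kappa,\qquad\mu_h(v)=\frac{a_v(h)^2}{a(h)^2},\qquad Z=\frac{a^2}{\varphi^2}.$$
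Draw $h$ with density $\tau$, and then draw $u,v$ independently from $\mu_h$. Let $J$ be the law of $(u,v)$ and $\nu$ its marginal. The matrix $J=\mathbb E\,\mu_h\mu_h^\top$ is positive semidefinite.

**Lemma 4.1 (One factor).** *The following hold for this experiment.*

- *(a) $J(v,v)\ge0.9\nu(v)$. Each midpoint has mass $\Theta(1/sm)$. The masses $\nu(\pi^{-1}(c))$ of vertices $c$ are within a factor $2\Delta$ of one another.*
- *(b) $\mathbb E\log\big(1/\mu_h(\pi^{-1}\pi(v))\big)=O(1/m)$. In particular, $\Pr[\pi(u)\ne\pi(v)]=O(1/m)$.*
- *(c) For $f:S_c\to\mathbb R$ and $p,p'\in S_c$,*
$$(f(p)-f(p'))^2\le O(sm)\sum_{u,v\in S_c}J(u,v)(f(u)-f(v))^2.$$
- *(d) $\mathbb E\log^2\mu_h(v)=O(1)$ and $\mathbb E(\log Z-t^2)^2=O(m)$.*

The proof is in Appendix B.

### 4.2 Taking the Product

Run the experiment independently in all $m$ factors. From now on, $\tau,\mu_h,\nu,J,Z,\kappa$ denote the products, and a subscript $j$ indicates one factor. A *state* $\mathbf v$ is a tuple of nodes, and $\pi(\mathbf v)$ is a cell.

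Fix a large constant $r_0$. Choose a constant-size set $\Sigma$ that can name every assignment to the variables on the faces of a cell of dimension at most $r_0$. At such a cell, every symbol names an assignment. At higher-dimensional cells, symbols assign nothing.

Let $\mathcal U$ be the set of pairs (state, symbol). Two elements of $\mathcal U$ *conflict* if any of the following holds:

- they have the same cell and different symbols;
- they give some variable different values;
- one of them violates a constraint.

Extend $\mu_h,\nu,J$ to $\mathcal U$ by drawing symbols uniformly and independently.

**Proposition 4.2 (Independent set gap).** *There is a constant $0<\eta\le1/|\Sigma|$ with the following property. If the input is 3-colorable, some conflict-free $S\subseteq\mathcal U$ has $\nu(S)=1/|\Sigma|$. Otherwise, whenever $\nu(S)\ge1/|\Sigma|-\eta$, the conflicting pairs in $S\times S$ have $J$-mass at least $\eta$.*

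*Proof.* Given a satisfying assignment, choose at each cell one symbol consistent with it. This proves the first claim. For the second, suppose $S$ has the stated mass and conflict mass below $\eta$. We construct an assignment that contradicts Theorem 3.1.

*Step 1: one symbol per state.* View $S$ as giving each state a list of symbols. For a cell $Q$, let $\theta(h,Q)$ be the probability that $\mathbf v$ has at least two symbols, conditioned on $h$ and on $\pi(\mathbf v)=Q$. Two such lists at the same cell contain a conflict. So, with $Q=\pi(\mathbf v)$,
$$\mathbb E\big[\mu_h(\pi^{-1}Q)\,\theta(h,Q)^2\big]\le|\Sigma|^2\eta.$$
By Lemma 4.1(b) and Markov's inequality, $\mu_h(\pi^{-1}Q)\ge\sqrt\eta$ except with probability $O(1/\log(1/\eta))$. Hence $\mathbb E\theta\to0$ as $\eta\to0$.

The expected list size is at least $1-|\Sigma|\eta$, so the probability of an empty list also tends to zero. Choose one symbol per state, from its list when possible. The chosen symbols conflict with probability $\eta_1$, where $\eta_1\to0$ as $\eta\to0$ with $r_0$ fixed.

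*Step 2: comparison with long jumps.* A variable $\chi$ is a face of $\pi(\mathbf v)$ exactly when $\mathbf v\in S_\chi:=\prod_jS_{\chi_j}$. Let $F_\chi(\mathbf v)$ be the value that the chosen symbol gives $\chi$, using a default in dimensions above $r_0$.

An $i$-cell has $3^i$ faces. Also, $\mathbb E\,6^{\dim\pi(\mathbf v)}=O(1)$ by Lemma 4.1(a). Therefore
$$\sum_\chi\sum_{\mathbf u,\mathbf v\in S_\chi}J(\mathbf u,\mathbf v)\,\mathbf 1[F_\chi(\mathbf u)\ne F_\chi(\mathbf v)]\le\eta_2:=3^{r_0}\eta_1+O(2^{-r_0}).\tag{4.2}$$

For a vertex $c$ of factor $j$, define a symmetric matrix $J'_c$ on $S_c$. Between a midpoint $o$ and a node $p\in\pi^{-1}(c)$, put
$$J'_c(o,p)=\frac{c_1}{s_jm}\,\nu_j(p\mid\pi^{-1}(c)),$$
where $c_1$ is a small constant. Other off-diagonal entries are zero. Choose the diagonal so that the row sums equal those of $J_j|_{S_c}$. For an edge $e$, put $J'_e=J_j|_{S_e}$.

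By Lemma 4.1(c), the Laplacian of $J'_c$ is dominated by that of $J_j|_{S_c}$. Equivalently, $0\preceq J_j|_{S_c}\preceq J'_c$. This order and the equality of row sums both pass to tensor products. Applying the order to the indicator of each value of $F_\chi$ shows that (4.2) remains true with $J$ replaced by $J'_\chi=\bigotimes_jJ'_{\chi_j}$.

Write $J'_{\chi_j}(p,p)=\nu_j(p)(1-\ell_{\chi_j}(p))$. By Lemma 4.1(a), $0\le\ell\le1/2$ when $c_1$ is small. In particular, $J'_\chi$ has nonnegative entries. By parts (a) and (b),
$$\sum_{p\text{ not a midpoint}}\nu_j(p)\,\ell_{\pi(p)}(p)=O(1/m).\tag{4.3}$$

*Step 3: decoding.* Independently for each vertex $c$ of each factor, draw a representative from $\nu_j(\cdot\mid\pi^{-1}(c))$. Represent edges by their midpoints. Each cell $Q$ now has a representative state $\mathbf p(Q)$. Assign to $\chi$ the value $F_\chi(\mathbf p(\chi))$.

Let $\bar\nu_j(c)$ be proportional to $\nu_j(\pi^{-1}(c))$. These distributions are admissible, and each normalizing factor is $1+O(1/m)$. Draw a random 2-cell $Q$. The law of $\mathbf p(Q)$ is at most $O(1)\cdot\nu$, so its symbol violates a constraint with probability $O(\eta_1)$.

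If that does not happen and the assignment violates $Q$, then some variable changes value along a chain of faces of $Q$. That is, there are faces $\chi\subseteq Q'\subset Q''\subseteq Q$, with $Q',Q''$ differing in one coordinate $j$, such that $F_\chi$ differs at $\mathbf u=\mathbf p(Q')$ and $\mathbf v=\mathbf p(Q'')$.

A given cell $Q''$ of dimension one or two is a face of $Q$ with probability
$$O(1)\prod_{l:\,Q''_l\text{ an edge}}\frac1{s_lm}\ \prod_{l:\,Q''_l\text{ a vertex}}\bar\nu_l(Q''_l).$$
Multiply by the probabilities of the representatives. A given triple $(\chi,\mathbf u,\mathbf v)$ then arises with probability at most
$$O(1)\,J'_{\chi_j}(u_j,v_j)\prod_{l\ne j}\nu_l(v_l)\le O(1)\,4^{\sum_{l\ne j}\ell_{\chi_l}(v_l)}J'_\chi(\mathbf u,\mathbf v).$$

By (4.3), the sum of $\ell$ over the non-midpoint coordinates of $\mathbf p(Q)$ exceeds $B$ with probability $O(1/B)$. When it does not, the exponent above is at most $B+1$. So the expected violation probability is
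$$O(\eta_1)+O(1/B)+O(4^B\eta_2),$$
with constants independent of $B$, $r_0$ and $\eta$. Choosing $B$, then $r_0$, then $\eta$ makes this smaller than $\beta_0$, a contradiction. ∎

## 5 Hardness of Proper Learning at Constant Accuracy

### 5.1 The Halfspaces

Fix a small constant $\delta>0$. Implied constants below do not depend on $\delta$. Choose $\sigma\in[m/\delta,2m/\delta]$ so that $M=\sigma/(|\Sigma|\varphi(\sigma))$ is an integer. Choose $b$ within $m$ of $\mathbb E_\tau\log Z$.

Replace each element of $\mathcal U$ by $M$ equally likely copies, obtaining $\mathcal U'$. Let $W(u,v)$ indicate a conflict. For $s:\mathcal U'\to\{0,1\}$, define
$$\Psi(s)=\theta\,\mathbb E_\nu s(u)-\mathbb E_J[W(u,v)s(u)s(v)],\qquad\theta=\eta^3/4 .$$
Then
$$\max\Psi\ge\theta/|\Sigma|\ \text{ if the input is 3-colorable},\qquad\max\Psi\le\theta/|\Sigma|-\theta\eta/2\ \text{ otherwise}.\tag{5.1}$$
For the second bound, we may assume $\mathbb Es\ge1/|\Sigma|-\eta/2$. Apply Proposition 4.2 to the elements with at least an $\eta/2$ fraction of their copies selected. The penalty is then at least $\eta^3/4$, so $\Psi\le0$.

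We now use independent *standard Gaussian* coordinates $h$, $z_0$ and $(z_u)_{u\in\mathcal U'}$. For $u$ with state $\mathbf u$, set
$$\Lambda=Z(h)e^{2\sigma z_0-2\sigma^2-b},\qquad \ell_u=\log\big(\delta\Lambda\mu_h(\mathbf u)\big),\qquad X_u=\ell_u+\sigma z_u-\sigma^2 .$$
The function $\log(Z(h)\mu_h(\mathbf u))$ is affine in $h$. Hence every $X_u$ is affine. Since $\Lambda$ is a sum of exponentials of affine functions, the set $\Omega=\{\Lambda\le1\}$ is convex. Our halfspaces are $\{X_u\le0\}$.

For $i\in\{0,1,2\}$, put $I_i=(i-1,i]$ and $c_i=\int_{I_i}e^{-x}dx=(e-1)e^{-i}$. Define the convex sets
$$A_u^i=\Omega\cap\{X_u\in I_i,\ X_w\le0\text{ for }w\ne u\},$$
$$B_{uv}^{ij}=\Omega\cap\{X_u\in I_i,\ X_v\in I_j,\ X_w\le0\text{ for }w\ne u,v\},$$
with $B_{uu}^{ij}=\emptyset$. Finally, let
$$N=\#\{u:X_u>-1\},\qquad p_0=\frac{\kappa\varphi(\sigma)e^{-b/2}}{2\sigma},\qquad p=2p_0\delta(1-\delta/3).$$

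**Lemma 5.1 (Measures of the regions).** *We have $\gamma(N\ge1)\le p_0$. Each of the following is $O(p\delta^2)$:*
$$\sum_u\big|\gamma(A_u^i)-pc_i\nu(u)\big|,\quad\sum_{u,v}\Big|\gamma(B_{uv}^{ij})-\frac{p\delta}3c_ic_jJ(u,v)\Big|,\quad\mathbb E[\mathbf 1_\Omega N(N-1)(N-2)].$$

*Proof.* Put $\zeta=\log\Lambda-\log Z+b$, so that $z_0=\sigma+\zeta/2\sigma$. Since $\varphi\sqrt Z=\kappa\tau$, the density of $(h,\Lambda)$ is
$$p_0\,\tau(h)\Lambda^{-3/2}\cdot e^{-\zeta^2/8\sigma^2}.$$
Given $(h,\Lambda)$, the $X_u$ are independent, with densities
$$\delta\Lambda\mu_h(u)e^{-x}\cdot e^{-(x-\ell_u)^2/2\sigma^2}.$$
Dropping the last factor in each display gives upper bounds. Thus, for small $\delta$,
$$\gamma(N\ge1)\le p_0\int_0^\infty\min\{1,e\delta\Lambda\}\Lambda^{-3/2}d\Lambda=4p_0\sqrt{e\delta}\le p_0.$$

Consider $r\le3$ distinct indices $u_i$ and values $x_i>-1$. On $\Omega$, the joint density of the $X_{u_i}$ is at most
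$$\frac{p_0\delta^r}{r-1/2}\ \mathbb E_\tau\prod_{i\le r}\mu_h(u_i)e^{-x_i}.\tag{5.2}$$
The case $r=3$ gives the last estimate of the lemma.

Under the normalized upper-bound measure on $h$, $\Lambda$, the indices and the values, Lemma 4.1(d) gives $\mathbb E\zeta^2=O(m^2)$ and $\mathbb E(x_i-\ell_{u_i})^2=O(m^2)$. Here we use that $\log Z$ is a sum of $m$ independent terms of variance $O(m)$. Since $1-e^{-x}\le x$, the dropped factors remove a fraction $O(m^2/\sigma^2)=O(\delta^2)$ of the mass. Repeated indices account for a fraction $O(1/M)$. So (5.2) is exact up to total error $O(p_0\delta^{r+2})$, summed over all indices.

It remains to impose $X_w\le0$ on the other indices, by inclusion–exclusion. For $A_u^i$, the first two terms give $(2p_0\delta-\frac23p_0\delta^2)c_i\nu(u)$. For $B_{uv}^{ij}$, the first term gives $\frac23p_0\delta^2c_ic_jJ(u,v)$. In both cases the total remainder is bounded by the estimate for triples. ∎

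### 5.2 The Labels

Define
$$Y_0=15\sum_u\left(\frac{\mathbf 1_{A_u^0}}{c_0}-\frac{\mathbf 1_{A_u^1}}{c_1}+\frac{\mathbf 1_{A_u^2}}{c_2}\right)+\delta\theta\sum_u\frac{\mathbf 1_{A_u^1}}{c_1}-3\sum_{u,v}W(u,v)\frac{\mathbf 1_{B_{uv}^{11}}}{c_1^2},$$
and let $Y=Y_0\mathbf 1[N\le2]$. The first sum forces a convex set to keep or omit each facet almost entirely. The other two implement $\Psi$.

We have $|Y_0|=O(N)\mathbf 1_\Omega$. So $|Y|\le C_0$ for an absolute constant $C_0$, and $\mathbb E|Y-Y_0|=O(p\delta^2)$.

**Lemma 5.2 (Optimizing over convex sets).** *For every $s$, the polytope $P_s=\bigcap_{s(u)=0}\{X_u\le0\}$ satisfies*
$$\mathbb E[Y\mathbf 1_{P_s}]=p\big(15+\delta\Psi(s)+O(\delta^2)\big).$$
*Every convex set $C$ satisfies $\mathbb E[Y\mathbf 1_C]\le p\big(15+\delta\max\Psi+O(\delta^2)\big)$.*

*Proof.* The polytope contains every $A_u^0$. It contains $A_u^1$ and $A_u^2$ if $s(u)=1$, and it contains $B_{uv}^{11}$ if $s(u)=s(v)=1$. In the other cases it misses these sets. The first claim follows from Lemma 5.1.

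For a convex set $C$, put
$$\alpha_i(u)=\min\left\{1,\frac{\gamma(C\cap A_u^i)}{pc_i\nu(u)}\right\},\qquad\beta_{ij}(u,v)=\min\left\{1,\frac{3\gamma(C\cap B_{uv}^{ij})}{p\delta c_ic_jJ(u,v)}\right\}.$$
Gaussian measure is log-concave [Pré73]: $\gamma(\frac12A+\frac12B)^2\ge\gamma(A)\gamma(B)$ for convex $A,B$. Midpoints between $A_u^0$ and $A_u^2$ lie in $A_u^1$. Midpoints between $B_{uv}^{20}$ and $B_{uv}^{02}$ lie in $B_{uv}^{11}$. Since $c_1^2=c_0c_2$,
$$\alpha_1^2\ge\alpha_0\alpha_2,\qquad\beta_{11}(u,v)^2\ge\beta_{20}(u,v)\beta_{20}(v,u).\tag{5.3}$$

Let $\Xi=1-\alpha_0+\alpha_1-\alpha_2$. Since $\alpha_2\le\alpha_0\alpha_2+1-\alpha_0$, we have $\Xi\ge\alpha_1(1-\alpha_1)$. Also $\Xi\ge\alpha_1-\alpha_2$. Setting $s=\mathbf 1[\alpha_1>1/2]$ gives
$$|\alpha_1-s|\le2\Xi,\qquad s(1-\alpha_2)\le3\Xi.\tag{5.4}$$
The second inequality of (5.3) gives
$$W\beta_{11}\ge Ws(u)s(v)-s(u)(1-\beta_{20}(u,v))-s(v)(1-\beta_{20}(v,u)).$$

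For fixed $u$, the sets $B_{uv}^{20}$ lie in $A_u^2$ and overlap only where $N\ge3$. By Lemma 5.1 and (5.4),
$$\frac{p\delta}3c_1^2\,\mathbb E_J[s(u)(1-\beta_{20}(u,v))]\le\sum_{s(u)=1}\gamma(A_u^2\setminus C)+O(p\delta^2)\le3pc_2\,\mathbb E_\nu\Xi+O(p\delta^2).$$
Since $9c_2/c_1^2<6$, we conclude that
$$\begin{aligned}\mathbb E[Y\mathbf 1_C]/p&=15(1-\mathbb E\Xi)+\delta\theta\,\mathbb E\alpha_1-\delta\,\mathbb E_J[W\beta_{11}]+O(\delta^2)\\&\le15+\delta\Psi(s)-(15-2\delta\theta-12)\,\mathbb E\Xi+O(\delta^2).\end{aligned}$$
As $\Xi\ge0$, this proves the second claim. ∎

### 5.3 Amplifying the Gap

*Proof of Theorem 1.2.* Choose $\delta$ small. By (5.1) and Lemma 5.2, there are constants $v_0$ and $g>0$ with the following property. For a 3-colorable input, some $P_s$ has $\mathbb E[Y\mathbf 1_{P_s}]\ge p_0(v_0+g)$. Otherwise, every convex set has $\mathbb E[Y\mathbf 1_C]\le p_0v_0$.

Both $|\log\kappa|$ and $|b|$ are $O(m^2)$. So for small $\delta$, the factor $\varphi(\sigma)$ dominates and $p_0=n^{-\Theta(1)}$. Also $|\mathcal U'|=\mathrm{poly}(n)$. These exponents depend on the constant $\delta$.

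Let $\xi$ be a small constant, and take $T=(1+o(1))\xi/p_0$ copies of the construction on disjoint coordinates. Let $Y^*$ be the sum of their functions $Y_i$, clipped to $[-C_0,C_0]$.

Call a copy active if it has $N\ge1$. An inactive copy has $Y_i=0$ and satisfies all its halfspaces. By independence, the expected number of pairs of active copies is $O(\xi^2)$. Hence $\mathbb E|Y^*-\sum_iY_i|=O(\xi^2)$.

For a 3-colorable input, the product $P$ of the copies of $P_s$ therefore satisfies
$$\mathbb E[Y^*\mathbf 1_P]\ge Tp_0(v_0+g)-O(\xi^2).$$
Otherwise, fix the coordinates outside copy $i$. Sections of a convex set $C$ are convex, so $\mathbb E[Y_i\mathbf 1_C]\le p_0v_0$. Summing gives
$$\mathbb E[Y^*\mathbf 1_C]\le Tp_0v_0+O(\xi^2).$$
For small $\xi$, the gap is at least $\xi g/2$. Set $\mathbb E[y\mid x]=Y^*(x)/C_0$. By (2.1), the two cases differ in error by an absolute constant. Let $K$ be the total dimension, which is $\mathrm{poly}(n)$ and exceeds the number of halfspaces.

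It remains to compute the parameters. In each factor, draw $h$ from the Gaussian mixture proportional to $\sum a_v$, and accept it with probability $a/\sum a_v$. Accepted points have density $\tau_j$. The acceptance probability is $\kappa_j/\sum\rho_v\ge0.9$, by (B.2). Thus $\mathrm{poly}(m)$ trials give a suitable $b$, and give each $\kappa_j$ within a factor $1\pm m^{-2}$. This determines $p_0$ within a factor $1+o(1)$. Estimating $\Pr[y=1]$ by sampling then gives $e^*$. ∎

## 6 The Optimal Dependence on $K$

### 6.1 A Faster Proper Learner

Like [DKKTZ21, TV26], we average out the parts of the normals that the labels do not detect. Instead of covering a subspace, we build the remaining parts by a short sequence of updates, as in weak regularity arguments [FK99].

We use two standard bounds for $C=\{x:\langle w_i^*,x\rangle\le t_i,\ i\le K\}$ with unit normals [Naz03, KOS08, CCK17]:
$$\gamma\Big(\big|\max_i(\langle w_i^*,x\rangle-t_i)\big|\le s\Big)=O(s\sqrt{\log K}),\qquad\|\mathbf 1_C-T_\rho\mathbf 1_C\|_1=O\big(\sqrt{(1-\rho)\log K}\big).\tag{6.1}$$
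Here $T_\rho$ is the Ornstein–Uhlenbeck operator. Assume $\varepsilon<1/2$, and set
$$\rho=1-\frac{\varepsilon^2}{\log K},\quad k=\left\lceil\frac{\log(1/\varepsilon)}{1-\rho}\right\rceil,\quad\beta=\frac{\sqrt{\log K}\log(K/\varepsilon)}{\varepsilon^2},\quad\eta=\frac{\varepsilon}{\beta^2+\beta\sqrt k}.$$

> **Algorithm 1: Agnostic Proper Learner for Intersections**
>
> 1. Estimate Hermite coefficients to obtain a degree-$k$ polynomial $P$ within $\varepsilon$, in $L_2$, of the degree-$k$ truncation of $T_\rho\mathbb E[y\mid x]$.
> 2. Repeat $2^{K\cdot\mathrm{poly}(\log K/\varepsilon)}$ times:
>    - Set $w_1=\dots=w_K=0$. Choose a number of steps uniformly between $0$ and $\lfloor K/\eta^2\rfloor$.
>    - In each step, draw $i,j\in[K]$ uniformly and $x\sim\gamma$. Let $g$ be $w_j$ or $\nabla P(x)$ with equal probability. If $g\ne0$, add $\pm\eta g/|g|$ to $w_i$, with a random sign.
>    - For each $i$, take a halfspace with outer normal $w_i$ (arbitrary if $w_i=0$). Choose its Gaussian measure uniformly among the multiples of $1/\lceil K/\varepsilon\rceil$ in $[0,1]$. Record the intersection.
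> 3. Return the recorded intersection with the least error on a fresh sample.

*Proof of Theorem 1.3.* Step 1 takes time $d^{O(k)}$. It gives $\|P\|_2\le2$, and hence $\mathbb E|\nabla P|^2\le4k$. The truncated operator $T_\rho$ is self-adjoint, and truncation costs at most $\rho^k\le\varepsilon$, as in [PSW26]. So (6.1) gives $|\mathbb E[(y-P)\mathbf 1_C]|=O(\varepsilon)$ for all $C\in\mathcal C_K^\cap$.

Fix an $\varepsilon$-optimal polytope $C^*$ with unit normals $w_i^*$ and thresholds $t_i$. Put $r_i=w_i^*-w_i$. Consider the conditions
$$|\langle r_i,w_j\rangle|\le\eta|w_j|\ \text{ for all }i,j,\qquad\Pr_x\Big[\max_i|\langle r_i,\nabla P\rangle|>\eta|\nabla P|\Big]\le\eta^2.\tag{6.2}$$
While either fails, a step decreases some $|r_i|^2$ by at least $\eta^2$ with probability at least $\eta^2/4K^2$. Initially $\sum|r_i|^2=K$. So with probability $2^{-K\cdot\mathrm{poly}(\log K/\varepsilon)}$, a trial makes only such steps and stops when (6.2) holds. In that event, $|r_i|\le1$ and $|w_i|\le2$.

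Let $\phi(z)=\exp(-\sum_ie^{\beta z_i})$. Differentiation gives $\sum_i|\partial_i\phi|\le\beta$ and $\sum_{i,j}|\partial_{ij}\phi|\le\beta^2$. For an independent Gaussian $x'$, define
$$Z_i(\vartheta)=\langle w_i,x\rangle+\cos\vartheta\,\langle r_i,x\rangle+\sin\vartheta\,\langle r_i,x'\rangle-t_i.$$
The value $\phi(Z(0))$ is within $\varepsilon$ of $\mathbf 1_{C^*}$ unless $|\max_iZ_i(0)|\le\log(K/\varepsilon)/\beta$. By (6.1), their $L_2$ distance is $O(\varepsilon)$.

Gaussian integration by parts gives
$$\frac d{d\vartheta}\mathbb E[P\phi(Z)]=-\sin\vartheta\left(\sum_i\mathbb E[\langle r_i,\nabla P\rangle\partial_i\phi]+\sum_{i,j}\langle r_i,w_j\rangle\,\mathbb E[P\,\partial_{ij}\phi]\right).$$
By (6.2) and Cauchy–Schwarz, this is $O(\eta\beta\sqrt k+\eta\beta^2)=O(\varepsilon)$ in absolute value.

Finally, $\phi(z)=\Pr[z_i\le\beta^{-1}\log E_i\text{ for all }i]$ for independent standard exponentials $E_i$. Thus $\phi(Z(\pi/2))$ is an average of indicators of polytopes with normals $w_i$. One of these polytopes has $\mathbb E[P\mathbf 1_C]\ge\mathbb E[P\mathbf 1_{C^*}]-O(\varepsilon)$, and hence error $\mathrm{OPT}_K^\cap+O(\varepsilon)$.

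Rounding its thresholds costs at most $\varepsilon$, and the trial guesses the rounded thresholds with probability $(K/\varepsilon)^{-O(K)}$. So some trial succeeds with high probability, and Hoeffding's inequality justifies Step 3. The total time is $d^{O(k)}\cdot2^{K\cdot\mathrm{poly}(\log K/\varepsilon)}$. Apply $ab\le a^2+b^2$ and rescale $\varepsilon$. ∎

### 6.2 A Matching Lower Bound

*Proof of Theorem 1.4.* Write $\alpha(G)$ for the independence number. We use the standard consequence of sparsification [IPZ01] and quasi-linear PCPs [Din07]. Under randomized ETH, distinguishing $\alpha(G)\ge a$ from $\alpha(G)\le a-\Omega(n)$ takes time $2^{n/\mathrm{polylog}\,n}$ on bounded-degree graphs without isolated vertices.

Use the embedding of Section 4.1, with $t^2=2\log(n\log^2n)$ and an odd $L$ within one of $t$. Then $R\in[1,2]$. The subdivided graph $\Gamma$ has $K=\Theta(nL)$ nodes, and
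$$\alpha(\Gamma)=\alpha(G)+|E(G)|(L-1)/2.$$

Let $D_v$ be diagonal, with entry $t^{-3}$ on coordinates in or adjacent to the support of $w_v$, and entry $1$ elsewhere. For a single $\xi\sim\mathcal N(0,I_n)$, put $x_v=w_v+D_v\xi$. For each edge $uv$ of $\Gamma$, put $x_{uv}=(x_u+x_v)/2$. Every convex set $C$ satisfies
$$\#\{v:x_v\in C\}-\#\{uv:x_{uv}\in C\}\le\alpha(\Gamma).\tag{6.3}$$
Indeed, $C$ contains the midpoint of every edge whose ends it contains. Removing one end of each such edge leaves an independent set.

Conversely, let $S$ be a maximum independent set, and take
$$C=\bigcap_{v\notin S}\{x:\langle w_v,x\rangle\le t^2-3R^2/8\}.$$
Every edge $uv$ has an end $v\notin S$. The variable $\langle w_v,x_{uv}\rangle$ has mean $t^2-R^2/4$ and standard deviation $t^{-2}$. So $x_{uv}\in C$ with probability $e^{-\Omega(t^4)}$.

Now take $u\in S$ and $v\notin S$. If the supports of $w_u$ and $w_v$ meet, then $\langle w_v,x_u\rangle$ has mean at most $t^2-R^2/2$ and standard deviation $t^{-2}$. Otherwise it has mean zero and variance at most $t^2$. Hence $\Pr[x_u\notin C]=O(Ke^{-t^2/2})$. As $K^2e^{-t^2/2}=o(n)$, the left side of (6.3) has expectation $\alpha(\Gamma)-o(n)$.

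Let $f_v$ and $f_{uv}$ be the densities of these points relative to $\gamma$, and put $Y=K^{-1}(\sum f_v-\sum f_{uv})$. We have shown a gap of $\Omega(1/L)$ in $\mathbb E[Y\mathbf 1_C]$.

The relative density of $\mathcal N(\mu,s^2)$, for $s\le1$, has second moment $e^{\mu^2/(2-s^2)}/(s\sqrt{2-s^2})$. Each $f$ depends on $O(1)$ coordinates, and has $s=t^{-3}$ wherever $\mu\ne0$. Thus $\mathbb Ef^2\le t^{O(1)}e^{t^2/2}=n\,\mathrm{polylog}\,n$. Each $f$ is independent of all but $O(L)$ of the others, so $\mathbb EY^2\le\mathrm{polylog}\,n$.

Clipping $Y$ at a suitable $B=\mathrm{polylog}\,n$ changes it by at most $\mathbb EY^2/B=o(1/L)$ in $L_1$. The resulting labels have an error gap of $\Omega(1/LB)=1/\mathrm{polylog}\,K$. Since $K=O(n\sqrt{\log n})$, the theorem follows. ∎

## References

- [ABSSW25] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, S. V. Willumsgaard. Ideals, Gröbner bases, and PCPs. Preprint, 2025.
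- [ALP22] M. A. Abam, A. M. Lavasani, D. Pankratov. Maximum weight convex polytope. arXiv:2207.12915.
- [BR92] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- [BS06] E. Ben-Sasson, M. Sudan. Robust locally testable codes and products of codes. *Random Struct. Algorithms*, 2006.
- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- [CCK17] V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. Preprint, 2017.
- [CDNSW24] X. Chen, A. De, S. Nadimpalli, R. Servedio, E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958.
- [CMS20] A. Chiesa, P. Manohar, I. Shinkar. On axis-parallel tests for tensor product codes. *Theory Comput.*, 2020.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.
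- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
- [DS93] P. Diaconis, L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*, 1993.
- [Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 2009.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [GKKN18] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch. Learning convex polytopes with margin. NeurIPS 2018.
- [HSSV22] D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. COLT 2022.
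- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
- [KS11] S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.
- [LV25] J. Lange, A. Vasilyan. Agnostic proper learning of monotone functions: beyond the black-box correction barrier. *SIAM J. Comput.*, 2025.
- [Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- [PSW26] L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.
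- [RS97] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.
- [Rue87] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.
- [Sab57] G. Sabidussi. Graphs with given group and given graph-theoretical properties. *Canad. J. Math.*, 1957.
- [TV26] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.

## Appendix A. The Low-Degree Test

*Proof of Lemma 3.2.* Put $\eta=q^{-1/16}$. The density assumption forces $q$ to be large.

Call a set *thick* if every axis-parallel line that meets it contains at least $\eta q$ of its points. We maintain thickness by emptying lines with too few points. Each line is emptied at most once, so this costs density at most $\ell\eta$ over the whole proof.

In a thick set, a polynomial of individual degrees below $\eta q$ that vanishes on a $J$-component vanishes on its whole $J$-flat. Indeed, by induction on $|J|$, it vanishes on at least $\eta q$ parallel hyperplanes of that flat.

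Call $S$ *$J$-good* if $F$ agrees with a low-degree polynomial on every $J$-component. This property passes to subsets. We process the sets $J$ with $|J|\ge3$ in order of size. For each, we delete density $O(\ell\eta)$ to make $S$ $J$-good. The total loss is $O(\ell2^\ell\eta)$, so some points survive. Any $[\ell]$-component of the survivors serves as $S'$.

Fix $J$. For $i\in J$, let $P_x^i$ be the polynomial of the $(J\setminus i)$-component of $x$. It is defined on a hyperplane of the $J$-flat. Call two such polynomials *compatible* if they agree on the intersection of their hyperplanes. By the vanishing property, $P_x^i$ and $P_x^{i'}$ are compatible.

Fix distinct $a,c\in J$. Consider any $b\in J\setminus\{a,c\}$ and any $\{a,b,c\}$-flat $T$. For $i\in\{a,b,c\}$, call the polynomials $P_x^i$ with $x\in S\cap T$ the *$i$-pieces*. Thickness has two consequences:

- Each hyperplane carries at most $1/\eta$ pieces, because a thick subset of a plane has at most $1/\eta$ components.
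- Each $a$-piece has compatible $b$-pieces on at least $\eta q$ hyperplanes, and likewise for $c$-pieces.

We make three deletions in $T$.

*First deletion.* If a $b$-piece and a $c$-piece are incompatible, their difference vanishes identically for at most $D$ values of coordinate $a$. So at most $D/\eta$ of the $a$-pieces are compatible with both.

Call an $a$-piece *clean* if there are at most $q^{3/2}$ incompatible pairs among the $b$- and $c$-pieces compatible with it. At most $D\eta^{-3}q^{1/2}$ of the $a$-pieces are not clean. Delete their points, at most $D\eta^{-3}q^{5/2}$ in all.

*Second deletion.* Let $A$ be clean, and consider only pieces compatible with $A$. At most $\eta q/2$ of the $b$-pieces are incompatible with more than $2\sqrt q/\eta$ of the $c$-pieces. Choose $D+1$ other $b$-pieces on distinct hyperplanes. Interpolate them to a low-degree polynomial $P_A$ on the $J$-flat.

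This polynomial extends every $a$- or $c$-piece compatible with all the chosen pieces. So it extends $A$, and all but $2(D+1)\sqrt q/\eta$ of the $c$-pieces compatible with $A$. In particular, it extends at least $\eta q/2$ of them.

Delete each $x$ for which $P_A$, with $A=P_x^a$, does not extend $P_x^c$. A pair of pieces accounts for at most $q$ points, so this removes $O(D\eta^{-2}q^{5/2})$ points.

*Third deletion.* Two distinct polynomials $P_A$ extend at most $D$ common $c$-pieces. If there were $u=\lceil4\eta^{-2}\rceil$ distinct ones, they would together extend at least $2q/\eta-u^2D>q/\eta$ of the $c$-pieces, which is impossible. Hence at most $u^2D$ of the $c$-pieces are extended by two distinct $P_A$. Delete their points, $O(D\eta^{-4}q^2)$ in all.

Together, these deletions remove an $O(\eta)$ fraction of $T$. For a surviving $x$, put $P_{x,b}=P_A$ with $A=P_x^a$. This polynomial is unchanged along $b$- and $c$-lines, since $A$ is. It is unchanged along $a$-lines by the last two deletions.

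Perform these deletions for all $b$ and $T$, always defining pieces from the same set $S$. Then restore thickness. The polynomial $P_{x,b}$ extends $P_{x'}^a$ for each of the more than $D$ survivors $x'$ on the $a$-line through $x$. It therefore does not depend on $b$. So it is unchanged along every line in a direction of $J$, and it takes the value $F(x)$ at $x$. The surviving set is $J$-good. ∎

## Appendix B. Estimates for One Factor

*Proof of (4.1).* Nodes $j$ steps apart on one path are at distance $2t\sin(j\pi/4L)\ge\max\{R,0.9jR\}$. Suppose two nodes lie on different paths, $i$ and $j$ steps from a common endpoint. Their inner product is $t^2\cos\frac{i\pi}{2L}\cos\frac{j\pi}{2L}$. They are therefore at least as far apart as nodes $\max\{i,j\}$ steps apart on one path. Nodes on disjoint paths are orthogonal, like the two ends of one path. ∎

*Proof of Lemma 4.1.* Write $d_{uv}=\min\{\mathrm{dist}(u,v),L\}$. For $j<L$, at most $2\Delta$ nodes $u$ have $d_{uv}=j$. There are $e^{O(L^2)}$ nodes altogether. So, by (4.1), for a large constant $R$,
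$$\sum_{u\ne v}8^{d_{uv}}e^{-|w_u-w_v|^2/8}\le\sum_{j\ge1}e^{O(j^2)-R^2j^2/72}\le\frac1{20}.$$

We have $\int\sqrt{a_ua_v}=\sqrt{\rho_u\rho_v}\,e^{-|w_u-w_v|^2/8}$ and $\rho_u\le2^{d_{uv}}\rho_v$. Let $i(v)$ be the distance from $v$ to the nearest midpoint. If $\pi(u)\ne\pi(v)$, then $d_{uv}\ge i(v)$. Therefore
$$\sum_{u\ne v}\int\sqrt{a_ua_v}\le\frac{\rho_v}{20},\qquad\sum_{u:\,\pi(u)\ne\pi(v)}\int\sqrt{a_ua_v}\le\rho_v4^{-i(v)}\le\frac{2^{-i(v)}}L.\tag{B.1}$$
Put $x_v=\sum_{u\ne v}a_u^2/a_v^2$. By subadditivity of the fourth root, $\int a_vx_v^{1/4}\le\rho_v/20$.

(a) We have $\kappa\nu(v)=\int a_v(1+x_v)^{-1/2}$ and $\kappa J(v,v)=\int a_v(1+x_v)^{-3/2}$. Since $(1+x)^{-3/2}\ge1-2x^{1/4}$,
$$0.9\rho_v\le\kappa J(v,v)\le\kappa\nu(v)\le\rho_v.\tag{B.2}$$
Summing gives $\kappa=\Theta(sL)$. Midpoints have $\rho_v=1/L$, and each vertex $c$ has $L/4\le\kappa\nu(\pi^{-1}(c))\le\Delta L/2$. This proves (a).

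(b) The joint density of $(h,v)$ is at most $a_v(h)/\kappa$. Also,
$$\frac1{\mu_h(\pi^{-1}\pi(v))}\le1+\sum_{u:\,\pi(u)\ne\pi(v)}\frac{a_u^2}{a_v^2}.$$
Using $\log(1+x)\le4x^{1/4}$ and (B.1), the expectation is at most $4\kappa^{-1}\sum_v2^{-i(v)}/L=O(1/L^2)$. The second claim follows from $1-z\le\log(1/z)$.

(c) Let $u,v$ be adjacent, and take $h\sim\mathcal N(w_v,I)$. Then
$$\kappa J(u,v)=\rho_v\,\mathbb E\big[(a_u/a_v)^2(1+x_v)^{-3/2}\big].$$
With probability at least $1/2$, we have $a_u/a_v\ge e^{-R^2/2}/2$. With probability at least $0.95$, we have $x_v\le1$. Thus $J(u,v)=\Omega(\rho_v/\kappa)$.

Any two nodes of $S_c$ are joined within $S_c$ by a path with $\sum1/\rho_v=O(L)$. Along this path, $\sum1/J(u,v)=O(\kappa L)=O(sm)$. Cauchy–Schwarz gives (c).

(d) We have $\log^2\mu_h(v)=\log^2(1+x_v)=O(x_v^{1/4})$, which has expectation $O(1)$. Finally,
$$\log Z-t^2=2\log\rho_v+2\langle w_v,h-w_v\rangle-\log\mu_h(v).$$
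The density bound used in (b) gives $\mathbb E\langle w_v,h-w_v\rangle^2=O(t^2)$, and $|\log\rho_v|\le\log L$. So the second moment is $O(m)$. ∎
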